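# Minimax estimation of mean residual life under limited follow-up and heavy censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimation of the mean residual life function when censoring makes the product-limit estimator inconsistent or destroys its root-$n$ rate. The lifetime is the absorption time of a Markov chain with bounded jump rates and an unknown, possibly infinite, number of states, subject to an exponential moment bound. Such absorption times have exactly the distributions produced by smoothing with Poisson weights. We determine the minimax risk for the mean within a factor $\sqrt{\log n}$ for every censoring distribution, and the minimax risk at each age within constants in two principal cases. If follow-up ends at a finite time, estimation is possible at every age, but the optimal rate is slower than any power of $n$. Under heavy exponential censoring the rate is $n^{-\alpha}(\log n)^{-1/2}$, with $\alpha$ explicit, and can be polynomially faster than that of the product-limit estimator. A single smooth estimator attains the minimax risk, up to a logarithmic factor, for all censoring distributions and all bounds on the jump rates.

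## 1. Introduction

Let $T$ be a positive lifetime with distribution function $F$ and survival function $S=1-F$. The life expectancy of a subject of age $t$ is the mean residual life (MRL)

$$m(t)=\frac{1}{S(t)}\int_t^\infty S(u)\,du. \tag{1.1}$$

Under random censoring one observes $n$ independent copies $(Z_i,\delta_i)$ of $Z=\min(T,C)$ and $\delta=I(T\le C)$, where $C$ is independent of $T$ and has distribution $G$. We write $\bar G(u)=P(C\ge u)$. Let $\hat S_n$ be the Kaplan-Meier product-limit estimator (PLE), and let $S_n(u)=\hat S_n(u)I(u<Z_{n:n})$, where $Z_{n:n}=\max_i Z_i$.

The classical estimator $m_n(t)$ substitutes $S_n$ in (1.1). The large-sample theory of such estimators was developed by Yang [27], Susarla and Van Ryzin [22], Gill [14], Stute [21] and Akritas [2]. Following Chaubey and P. K. Sen [7], Chaubey and A. Sen [6] smoothed the PLE with Poisson weights,

$$\tilde S_n(t)=\sum_{k\ge0}S_n(k/\lambda_n)\,p_k(\lambda_nt),\qquad p_k(x)=e^{-x}x^k/k!, \tag{1.2}$$

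and studied the consistency and asymptotic normality of the resulting estimator $\tilde m_n(t)$.

This theory requires follow-up to cover the support of $F$. Its root-$n$ rate also requires a condition such as $\int u^2\,dF/\bar G<\infty$. The first requirement fails in any study that closes while subjects can still be alive. The second fails for exponential $T$ and $C$ as soon as half of the observations are censored.

When follow-up is limited, some structure is needed to identify $m(t)$. Ding and Nan [10] obtain it from a covariate with unbounded support. Extreme value methods postulate a form for the tail [15, 19], and in health economics it is usual to extrapolate a parametric fit [16]. Phase-type distributions and Erlang mixtures are flexible alternatives that are also fitted to censored data [1, 25]. We know of no result on how accurately they determine $m(t)$ when the number of phases is unknown.

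Our starting point is that (1.2), with the rate held fixed and the coefficients left free, describes all absorption times of Markov chains with bounded jump rates. We find the optimal accuracy for $m(t)$ in this infinite-dimensional model, without either of the two requirements above. We also show that a suitable choice of the coefficients and the rate in (1.2) nearly attains it, whatever $G$ may be.

The problem is related to analytic continuation from inexact data. This has been studied for other function classes by Demanet and Townsend [9], Batenkov, Demanet and Mhaskar [4] and Brown and Grabovsky [5], and for treatment effects in [28]. We borrow several ideas. The use of Hellinger moduli and linear estimators over convex classes goes back to Donoho and Liu [12]. Powers of a Möbius map serve as least favourable perturbations in Polyanskiy and Wu [18], and their Fourier coefficients are analysed by Szehr and Zarouf [23]. Choosing the simplest model in a confidence set follows Donoho [11] and Davies and Kovac [8].

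Section 2 describes the model and the estimator. The minimax risk is evaluated in Section 3, and the optimality of the estimator is proved in Section 4.

## 2. The model and a smooth estimator of the MRL function

For $\lambda>0$, let $\mathcal M_\lambda$ be the class of distributions with

$$S(t)=\sum_{k\ge0}s_k\,p_k(\lambda t),\qquad 1=s_0\ge s_1\ge\cdots,\quad s_k\to0. \tag{2.1}$$

This is the shock model of Esary, Marshall and Proschan [13]. With $\pi_k=s_k-s_{k+1}$, the density is the Erlang mixture $f(t)=\lambda\sum_k\pi_kp_k(\lambda t)$.

Uniform estimation of a mean needs some control of the tail, even with complete data. Fix $\theta>0$ and $M>1$. Let $\mathcal F$ be the class of absolutely continuous life distributions with $Ee^{\theta T}\le M$, and let $\mathcal F_\lambda=\mathcal F\cap\mathcal M_\lambda$. For $\lambda>\theta$ the moment condition reads

$$\sum_{k\ge0}\pi_k\rho^{-k-1}\le M,\qquad\text{where } a=\lambda-\theta,\quad \rho=a/\lambda. \tag{2.2}$$

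The class $\mathcal F_\lambda$ is convex. It reduces to one exponential distribution at $\lambda_0=\theta M/(M-1)$, so our risk bounds concern $\lambda>\lambda_0$. For $n\ge2$ put $J_n(\lambda)=\lfloor3\lambda\theta^{-1}\log n\rfloor$. Let $\mathcal F_{\lambda,n}$ consist of those members of $\mathcal F_\lambda$ for which $s_k=0$ when $k>J_n(\lambda)$.

Constants implied by $\lesssim$ and $\asymp$ may depend on $\lambda,\theta,M$, on an upper bound for $t$, and on the constants in conditions (A.1) or (A.2) below when these are assumed. They do not otherwise depend on $n$, $F$ or $G$.

**Proposition 2.1.**

*(i) $\mathcal M_\lambda$ is the class of laws of positive, finite absorption times of time-homogeneous Markov chains, on countable state spaces, that leave each state at rate at most $\lambda$. In particular, it increases with $\lambda$.*

*(ii) If $F\in\mathcal F_\lambda$, then*

$$e^{-\lambda u}\le S(u)\le Me^{-\theta u},\qquad f\le\lambda S,\qquad m(t)\le M\theta^{-1}e^{\lambda t},\qquad \sum_ks_k\rho^{-k}\lesssim1.$$

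*(iii) If $F\in\mathcal F_\lambda$, setting $s_k=0$ for $k>J_n(\lambda)$ gives a distribution $F^\circ\in\mathcal F_{\lambda,n}$. Its total variation distance from $F$ is at most $Mn^{-3}$, and the two means differ by $O(n^{-3})$.*

*Proof.* Part (i) is the usual uniformization argument. A chain with generator $Q$ can be run by applying the transition matrix $I+Q/\lambda$ at the events of a Poisson process of rate $\lambda$. Then (2.1) holds, with $s_k$ the probability of surviving $k$ steps. Conversely, (2.1) arises from a chain that starts at $k+1$ with probability $\pi_k$ and counts down to zero at rate $\lambda$.

Part (ii) follows from $s_0=1$, $\pi_k\le s_k$, Markov's inequality and (2.2). For (iii), note that $s_k\le M\rho^k\le Me^{-\theta k/\lambda}$. With $J=J_n(\lambda)$, truncation moves mass $s_{J+1}$ down to the index $J$, and lowers the mean by $\lambda^{-1}\sum_{k>J}s_k$. □

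We now define the estimator. Let $Y(u)=\#\{i:Z_i\ge u\}$, and let $\mathcal N(I)$ be the number of uncensored observations in an interval $I$. For a distribution $F$ with hazard rate $h$, put $\nu_F(I)=\int_IY(u)h(u)\,du$. We say that $F$ *fits* the data if

$$\Big|\sqrt{\mathcal N(I)}-\sqrt{\nu_F(I)}\Big|\le\epsilon_n=2+2\sqrt{\log n}\quad\text{for all intervals } I. \tag{2.3}$$

Let $\lambda_n^*$ be the smallest $\lambda\ge\lambda_0$ for which some member of $\mathcal F_{\lambda,n}$ fits. Let $F_n^*$ be the member with the lexicographically smallest coefficients $s_k^*$ among those that do. If no $\lambda$ qualifies, take $\lambda_n^*=\lambda_0$ and $F_n^*$ exponential with this rate. Otherwise the minimum is attained, because $J_n(\cdot)$ is right-continuous, the coefficients lie in a compact set and the constraints are closed.

We write $S_n^*=1-F_n^*$. The proposed estimator is the MRL function of $F_n^*$,

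$$m_n^*(t)=\frac1{\lambda_n^*}\,\frac{\sum_ks_k^*\sum_{j\le k}p_j(\lambda_n^*t)}{\sum_ks_k^*\,p_k(\lambda_n^*t)}. \tag{2.4}$$

It has the same form as the estimator in [6], with different coefficients and rate. It uses $\theta$ and $M$, but neither $\lambda$ nor $G$.

## 3. The minimax risk

Fix $\lambda>\lambda_0$ and define

$$R_n(t)=R_n(t;\lambda,G)=\inf_{\hat m}\ \sup_{F\in\mathcal F_\lambda}E|\hat m-m(t)|.$$

The infimum is over all estimators, including those that use $\lambda,\theta,M$ and $G$. For a function $\Delta(u)=\sum_{k\ge1}e_kp_k(\lambda u)$, put

$$|\Delta|_1=\sum_{k\ge1}|e_k|\rho^{-k},\qquad \mathcal I(\Delta)=\frac1\theta\int_0^\infty\Delta'(u)^2e^{\theta u}\bar G(u)\,du+\int\Delta(u)^2e^{\theta u}\,dG(u).$$

Thus $\mathcal I$ is the Fisher information of a censored observation at the exponential distribution with rate $\theta$. With $J=J_n(\lambda)$, let $\mathbf I$ be the matrix of this quadratic form in the variables $e_1,\dots,e_J$. Let $\mathbf D=\operatorname{diag}(\rho^{-2},\dots,\rho^{-2J})$ and $\mathbf 1=(1,\dots,1)^\top$.

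**Theorem 3.1.** *Put $V_n=\{\mathbf 1^\top(\mathbf D+n\mathbf I)^{-1}\mathbf 1\}^{1/2}$. For every $G$ and every $n\ge2$,*

$$(\log n)^{-1/2}\,V_n\lesssim R_n(0)\lesssim V_n.$$

Since the constants do not depend on $G$, this also covers designs that change with $n$. We obtain the exact order at every age under either of the following conditions.

**(A.1)** $C\le\tau<\infty$, $C$ has no atom in $[0,\tau)$, and $\bar G(u)\ge c(\tau-u)^\gamma$ on $[0,\tau)$, for some $\tau,c>0$ and $\gamma\ge0$.

**(A.2)** $C$ has no atoms, and $c_1e^{-bu}\le\bar G(u)\le c_2e^{-bu}$ on $[0,\infty)$, for some $b,c_1,c_2>0$.

Condition (A.1) includes censoring at a fixed time and uniform staggered entry.

**Theorem 3.2.** *Assume (A.1), and let $K_n$ be the least $K\ge1$ with $K!\ge\sqrt n\,(a\tau/4)^K$. For every fixed $t\ge0$, including $t>\tau$,*

$$R_n(t)\asymp\rho^{K_n}=\exp\Big\{-(1+o(1))\,\frac{\log(1/\rho)\,\log n}{2\log\log n}\Big\}\quad\text{as } n\to\infty.$$

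**Theorem 3.3.** *Assume (A.2), fix $t\ge0$ and let $n\to\infty$. If $b\le\theta$, then $R_n(t)\asymp n^{-1/2}$. If $b>\theta$, put $\beta=(b-\theta)/2$, $\ell=\lambda+\beta$ and $\kappa=\sqrt{\ell^2-a^2}$. Then*

$$R_n(t)\asymp\frac{n^{-\alpha}}{\sqrt{\log n}},\qquad \alpha=\frac12-\frac{\log\{(\kappa+\beta)/(\kappa-\beta)\}}{2\log\{(\ell+\kappa)/a\}}, \tag{3.1}$$

*and $\theta/(\theta+b)<\alpha<1/2$.*

The rates in Theorems 3.2 and 3.3 are attained by explicit estimators that use $G$ only through $(\tau,\gamma)$ and $b$, respectively. The proofs rest on two lemmas.

**Lemma 3.1.** *Let $F\in\mathcal M_\lambda$ and $0<\sigma\le\infty$. Suppose that $C$ has no atom in $[0,\sigma)$ and that $\bar G>0$ there. Let $\mu$ be a signed measure on $[0,\sigma)$ with $\int S\,d|\mu|<\infty$, and put $r(u)=S(u)^{-1}\int_{[u,\sigma)}S\,d\mu$. Then*

$$E\Big\{\int(S_n-S)\,d\mu\Big\}^2\le\frac4n\Big\{\int_{[0,\sigma)}\frac{r^2}{\bar G}\,dF+\int_{[0,\sigma)}r^2S\,d(1/\bar G)\Big\}. \tag{3.2}$$

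*In particular, $E\{S_n(u)-S(u)\}^2\le8/\{n\bar G(u)\}$ for $u<\sigma$.*

**Lemma 3.2.** *For every $G$ we have $R_n(t)\gtrsim n^{-1/2}$. Moreover, if $|\Delta|_1\lesssim1$ and $\mathcal I(\Delta)\lesssim1/(n\log n)$, then*

$$R_n(t)\gtrsim\Big|\int_t^\infty\Delta(u)\,du\Big|-M\theta^{-1}e^{\lambda t}|\Delta(t)|. \tag{3.3}$$

*Proof of Lemma 3.1.* The process $W(u)=\hat S_n(u\wedge Z_{n:n})/S(u\wedge Z_{n:n})$ is a martingale with $W(0)=1$ and

$$d\langle W\rangle(u)=\frac{\hat S_n(u-)^2}{S(u)^2}\,\frac{I(Y(u)>0)}{Y(u)}\,\frac{dF(u)}{S(u)};$$

see [3, Section IV.3] or [14]. Since $S_n(u)=S(u)W(u)-S(u)W(Z_{n:n})I(u\ge Z_{n:n})$, Fubini's theorem gives

$$\int(S_n-S)\,d\mu=\int rS\,dW-\hat S_n(Z_{n:n})\,r(Z_{n:n}). \tag{3.4}$$

Let $U(u)=\hat S_n(u-)^2I(Y(u)>0)/\{Y(u)+1\}$. When $Y=y\ge1$, a failure multiplies $U$ by $(1-1/y)^2(1+1/y)\le1-1/y$, and a censoring multiplies it by at most $1+1/y$. These events have intensities $y\,dF/S$ and $y\,dG/\bar G$. Hence the right-continuous version of $U\bar G/S$ is a supermartingale on $[0,\sigma)$, and

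$$EU(u)\le\frac{S(u)}{n\bar G(u)}.$$

The first term on the right of (3.4) has second moment at most $2\int r^2\,EU\,dF/S$. The second term vanishes unless the last observation is censored before $\sigma$. Its second moment is therefore

$$E\int r^2\,\hat S_n(u-)^2I(Y(u)=1)\,\frac{dG}{\bar G}\le2\int r^2\,EU\,\frac{dG}{\bar G}.$$

This proves (3.2). For the last assertion take $\mu$ to be a unit mass at $u$, so that $0\le r\le I_{[0,u]}$. □

*Proof of Lemma 3.2.* For $F_0,F_1\in\mathcal F_\lambda$, let $P_0,P_1$ be the laws of $(Z,\delta)$, and let

$$\chi^2=\chi^2(P_1,P_0)=\int\frac{(f_1-f_0)^2}{f_0}\,\bar G\,du+\int\frac{(S_1-S_0)^2}{S_0}\,dG.$$

The inequality $\int\min(dP_0^n,dP_1^n)\ge\frac12e^{-n\chi^2}$ (see [24, Section 2.4]) gives the two-point bound

$$R_n(t)\ge\tfrac14e^{-n\chi^2}\,|m_1(t)-m_0(t)|. \tag{3.5}$$

First consider $S(u)=p_0(\lambda u)+sp_1(\lambda u)$, for which $\lambda m(t)=1+s/(1+s\lambda t)$. Take $s=\eta$ and $s=\eta(1+n^{-1/2})$, with $\eta$ a small constant. Both distributions are in $\mathcal F_\lambda$, and $|f_1-f_0|\le n^{-1/2}f_0$. Thus $\chi^2\le1/n$, and (3.5) gives $R_n(t)\gtrsim n^{-1/2}$.

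For (3.3), put $e_0=0$ and $d_k=e_k-e_{k+1}$, so that $\sum_kd_k=0$. Let

$$v_k=\eta\Big\{|d_k|+\frac{\rho^k}{\log n}I(k\le J)\Big\},\qquad k\ge0.$$

Choose the constant $\eta>0$ so small that $\sum_kv_k\rho^{-k-1}\le\frac12\min(1,M-1/\rho)$. Give $F_0$ the mixing weights $v_k$, with the remaining mass added at $k=0$. Obtain $F_1$ by adding $\eta d_k$ to these weights. By (2.2) both distributions belong to $\mathcal F_\lambda$. Also $S_1-S_0=\eta\Delta$ and $|f_1-f_0|\le f_0$.

Let $u_n=\theta^{-1}\log n$. We have $\rho^kp_k(\lambda u)=e^{-\theta u}p_k(au)$, and Markov's inequality gives $\sum_{k\le J}p_k(au)\ge2/3$ for $u\le u_n$. Consequently

$$\lambda S_0(u)\ge f_0(u)\gtrsim e^{-\theta u}/\log n,\qquad u\le u_n.$$

The part of $\chi^2$ arising from $[0,u_n]$ is therefore $O(\mathcal I(\Delta)\log n)=O(1/n)$. Since $|dP_1/dP_0-1|\le1$, the rest is at most $P_0(Z>u_n)\le M/n$. Finally,

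$$m_1(t)-m_0(t)=\frac{\eta}{S_1(t)}\Big\{\int_t^\infty\Delta(u)\,du-m_0(t)\Delta(t)\Big\},$$

and (3.3) follows from (3.5) and Proposition 2.1(ii). □

*Proof of Theorem 3.1.* Put $w=(\mathbf D+n\mathbf I)^{-1}\mathbf 1$ and $\Delta_w(u)=\sum_{k=1}^Jw_kp_k(\lambda u)$. Then

$$w^\top\mathbf Dw+nw^\top\mathbf Iw=\mathbf 1^\top w=V_n^2.$$

The function $\Delta=\Delta_w/(V_n\sqrt{\log n})$ has $\mathcal I(\Delta)\le1/(n\log n)$ and, by the Cauchy-Schwarz inequality, $|\Delta|_1\le\sqrt{J/\log n}$. It vanishes at zero and has integral $V_n/(\lambda\sqrt{\log n})$. Lemma 3.2 gives the lower bound.

For the upper bound, suppose first that $F\in\mathcal F_{\lambda,n}$, and write $s=(s_1,\dots,s_J)^\top$. Define

$$\psi(z,1)=-\theta^{-1}e^{\theta z}\Delta_w'(z),\qquad\psi(z,0)=e^{\theta z}\Delta_w(z).$$

Then $E\psi(Z,\delta)=\psi_0+w^\top\mathbf Is$, where the known constant $\psi_0$ is the expectation at $s=0$. Proposition 2.1(ii) gives $E\psi^2\lesssim w^\top\mathbf Iw$ and $s^\top\mathbf Ds\lesssim1$.

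Estimate $\lambda m(0)=1+\mathbf 1^\top s$ by $1+\sum_i\{\psi(Z_i,\delta_i)-\psi_0\}$. The variance is $O(V_n^2)$, and the bias is $-w^\top\mathbf Ds=O(V_n)$. Clip the resulting estimator of $m(0)$ to $[0,M/\theta]$. By Proposition 2.1(iii), its risk on all of $\mathcal F_\lambda$ is $O(V_n+n^{-2})$. This suffices, since $V_n^2\ge(\rho^{-2}+n\mathbf I_{11})^{-1}\gtrsim1/n$. □

In the next two proofs we use the following consequence of Proposition 2.1(ii). For any numbers $\hat A$ and $\hat B$,

$$\Big|\frac{\hat A}{\max(\hat B,e^{-\lambda t})}-m(t)\Big|\lesssim\Big|\hat A-\int_t^\infty S(u)\,du\Big|+|\hat B-S(t)|. \tag{3.6}$$

*Proof of Theorem 3.2.* Rescale time so that $\lambda=1$ and $a=\rho$. Put $A_K=K!\,\{4/(\rho\tau)\}^K$. For large $n$,

$$A_{K_n-1}<\sqrt n\le A_{K_n},\qquad A_{K+1}/A_K\asymp K, \tag{3.7}$$

and Stirling's formula gives $K_n\sim\log n/(2\log\log n)$.

Let $x_i=\frac\tau2\{1-\cos((2i-1)\pi/2K)\}$, $1\le i\le K$, be the Chebyshev nodes, and let $\omega(u)=\prod_i(u-x_i)$. Since $\omega(u)=2(\tau/4)^K\cos\{K\arccos(2u/\tau-1)\}$ on $[0,\tau]$, we have

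$$\sup_{[0,\tau]}(|\omega|+|\omega'|)\lesssim K^2(\tau/4)^K,\qquad|\omega'(x_i)|\ge K(\tau/4)^{K-1},\qquad\tau-x_i\ge\frac{\tau}{4K^2}. \tag{3.8}$$

*Upper bound.* Let $\Pi g$ be the linear combination of $p_0,\dots,p_{K-1}$ that agrees with $g$ at the nodes:

$$\Pi g(u)=\sum_{i=1}^Kg(x_i)\,e^{x_i-u}\frac{\omega(u)}{(u-x_i)\,\omega'(x_i)}.$$

Write $\|g\|=\sup_{u\ge0}|g(u)|+\int_0^\infty|g(u)|\,du$. For any $y_1,\dots,y_j\in[0,\tau]$,

$$\Big\|e^{-u}\prod_{i\le j}(u-y_i)\Big\|\le\|e^{-u}(u+\tau)^j\|\le2e^\tau j!. \tag{3.9}$$

For $k<K$ we have $\Pi p_k=p_k$. For $k\ge K$, use Newton's interpolation formula. A divided difference of $u^k/k!$ of order $j$ on $[0,\tau]$ lies between $0$ and $\tau^{k-j}/\{j!(k-j)!\}$. Thus (3.9) gives $\|\Pi p_k\|\le2e^{2\tau}$, uniformly in $k$ and $K$. As $\|p_k\|\le2$,

$$\|\Pi S-S\|\lesssim\sum_{k\ge K}s_k\lesssim\rho^K.$$

By Lemma 3.1, (A.1) and (3.8), $E|S_n(x_i)-S(x_i)|\lesssim K^\gamma n^{-1/2}$. Applying (3.8) and (3.9) to the formula for $\Pi$, we obtain

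$$E\|\Pi S_n-\Pi S\|\lesssim K^\gamma n^{-1/2}\,K!\,(4/\tau)^K=\rho^K\,K^\gamma A_K/\sqrt n.$$

Take $K=K_n-\lceil\gamma\rceil-1$. Then (3.7) gives $E\|\Pi S_n-S\|\lesssim\rho^{K_n}$. Now use (3.6) with $\hat A=\int_t^\infty\Pi S_n$ and $\hat B=\Pi S_n(t)$.

*Lower bound.* Take $K=K_n+2$ and

$$\Delta(u)=\frac{\rho^Ke^{-u}\,u\,\omega(u)}{(K+1)!}=\sum_{k=1}^{K+1}e_kp_k(u).$$

All zeros of $u\omega(u)$ lie in $[0,\tau]$. Hence $|e_{K+1-j}|\le\rho^K\tau^j/j!$ and $|\Delta|_1\le e^\tau/\rho$. By (3.7) and (3.8), on $[0,\tau]$,

$$|\Delta|+|\Delta'|\lesssim K/A_K\lesssim1/(K\sqrt n).$$

Since $C\le\tau$, it follows that $\mathcal I(\Delta)\lesssim1/(nK^2)\lesssim1/(n\log n)$.

For $u\ge\tau$ we have $u\omega(u)\ge(u-\tau)^{K+1}$, so $\int_\tau^\infty\Delta\ge e^{-\tau}\rho^K$. On the other hand, $\Delta=o(\rho^K)$ uniformly on bounded intervals. Lemma 3.2 gives $R_n(t)\gtrsim\rho^{K_n}$. □

*Proof of Theorem 3.3.* By Lemma 3.1, $S(t)$ and $\int_0^tS$ can be estimated at the rate $n^{-1/2}$. In view of (3.6), the upper bounds need only be proved for $m(0)$.

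*The case $b\le\theta$.* The lower bound is in Lemma 3.2. For the upper bound, apply (3.2) with Lebesgue measure, so that $r=m$. We have $m(u)e^{\theta u/2}\le2\theta^{-1}E(e^{\theta T/2}\mid T>u)$. Hardy's inequality, in the form $\int\{E(g(T)\mid T>u)\}^2dF(u)\le4Eg(T)^2$, then shows that the first integral in (3.2) is bounded. Since $m(u)^2S(u)\le E(T-u)_+^2$, integration by parts bounds the second by

$$2E\int_0^T\frac{T-u}{\bar G(u)}\,du\lesssim Ee^{\theta T}\le M.$$

*The case $b>\theta$: the exponent.* Put $x_\pm=\ell\pm\kappa$. Then $x_+x_-=a^2$ and $0<x_-<a<\lambda<\ell<x_+$. The map

$$\zeta(x)=\frac{x_+-x}{x-x_-}$$

has modulus $1$ on the line $\operatorname{Re}x=\ell$ and modulus $\xi=x_+/a$ on the circle $|x|=a$. Its modulus is strictly between these values on $\Omega=\{|x|>a,\ \operatorname{Re}x<\ell\}$. Let $\zeta_0=\zeta(\lambda)=(\kappa+\beta)/(\kappa-\beta)$ and $N=\lceil\log n/(2\log\xi)\rceil$. Then

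$$\xi^N\asymp\sqrt n,\qquad(\zeta_0/\xi)^N\asymp n^{-\alpha}.$$

As $\zeta_0>1$, we have $\alpha<1/2$. The function $1-\log|\zeta|/\log\xi$ is bounded and harmonic in the strip $a<\operatorname{Re}x<\ell$. It equals $1$ on the right edge and is positive on the left edge except at $a$. By the maximum principle it exceeds $(\operatorname{Re}x-a)/(\ell-a)$. At $x=\lambda$ this gives $\alpha>\theta/(\theta+b)$.

*Upper bound.* By (2.2), $L(x)=\sum_k\pi_k(\lambda/x)^{k+1}$ is bounded and continuous on $|x|\ge a$, and analytic on $|x|>a$. For $\operatorname{Re}x\ge a$ it equals $Ee^{(\lambda-x)T}$. In particular, $L(\lambda)=1$ and $L'(\lambda)=-m(0)$. Define

$$q(x)=c_0\,\frac{(x-\ell)(x^2-a^2)}{x^3(x-\lambda)^2},\qquad Q(x)=\Big\{\frac{\zeta_0}{\zeta(x)}\Big\}^Nq(x),$$

where $c_0$ is chosen so that $(x-\lambda)^2q(x)\to1$ as $x\to\lambda$. The only pole of $Q$ in $\bar\Omega$ is $\lambda$, and $Q(x)=O(|x|^{-2})$ at infinity. The residue theorem for $LQ$ on $\Omega$ gives

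$$m(0)=\operatorname{Res}_\lambda Q+E\phi(T)+B, \tag{3.10}$$

where

$$\phi(u)=-\frac1{2\pi i}\int_{\ell-i\infty}^{\ell+i\infty}e^{(\lambda-x)u}Q(x)\,dx,\qquad B=\frac1{2\pi i}\oint_{|x|=a}L(x)Q(x)\,dx.$$

Closing the contour to the right shows that $\phi(u)$ is $e^{(\lambda-x_+)u}$ times a real polynomial. We estimate $m(0)$ by

$$\operatorname{Res}_\lambda Q+\phi(0)+\int_0^\infty\phi'(u)S_n(u)\,du.$$

By (3.10), the error is $\int\phi'(S_n-S)\,du-B$. We claim that

$$|\phi(u)|\lesssim N^{-1/2}\zeta_0^Ne^{-\beta u},\qquad|B|\lesssim N^{-1/2}(\zeta_0/\xi)^N. \tag{3.11}$$

We use van der Corput's lemma [20, Chapter VIII, §1.2]. If a smooth real phase $\Psi$ has $|\Psi''|\ge v>0$ on an interval, then on that interval

$$\Big|\int e^{i\Psi}g\Big|\le8v^{-1/2}\Big(\sup|g|+\int|g'|\Big).$$

The zeros of $q$ have been placed where the second derivatives of our phases vanish.

On the line,

$$\phi(u)=-\frac{\zeta_0^Ne^{-\beta u}}{2\pi}\int_{-\infty}^\infty e^{i\{2N\arctan(y/\kappa)-uy\}}q(\ell+iy)\,dy.$$

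Consider either of the intervals $2^j\le\pm y\le2^{j+1}$, $j\in\mathbb Z$. There

$$|\Psi''|=\frac{4N\kappa|y|}{(\kappa^2+y^2)^2}\gtrsim N\min(2^j,2^{-3j}),\qquad\sup|q|+\int|q'|\lesssim\min(2^j,2^{-2j}).$$

The interval contributes $O(N^{-1/2}2^{-|j|/2})$ to the integral, uniformly in $u$. Summing over $j$ proves the first claim.

On the circle, $\xi/\zeta(ae^{iy})=e^{i\vartheta(y)}$, where $\vartheta'(y)=(\xi^2-1)/(\xi^2-2\xi\cos y+1)$. Therefore

$$B=\frac a{2\pi}\Big(\frac{\zeta_0}\xi\Big)^N\sum_k\pi_k\rho^{-k-1}\int_{-\pi}^\pi e^{i\{N\vartheta(y)-ky\}}q(ae^{iy})\,dy.$$

Here $|\vartheta''(y)|\asymp|\sin y|$, while $q(ae^{iy})$ is smooth and is $O(|\sin y|)$. Split the range dyadically about $0$ and $\pm\pi$. An interval at distance about $2^{-j}$ from these points contributes $O(N^{-1/2}2^{-j/2})$, uniformly in $k$. Summing and using (2.2) proves the second claim.

Now apply (3.2) with $d\mu=\phi'\,du$. Then $r(u)=E\{\phi(T)-\phi(u)\mid T>u\}$ obeys the same bound as $\phi$ in (3.11). Since $b-2\beta=\theta$, both $\int e^{-2\beta u}\,dF/\bar G$ and, after integration by parts,

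$$\int e^{-2\beta u}S\,d(1/\bar G)=E\int_0^Te^{-2\beta u}\,d(1/\bar G)$$

are $O(Ee^{\theta T})$. The risk is thus $O\big(N^{-1/2}\zeta_0^N(n^{-1/2}+\xi^{-N})\big)$, as required.

*Lower bound.* Define real numbers $e_k$ by the expansion

$$\Phi(x)=N^{-1/2}\{\zeta(x)/\xi\}^Nx^{-2}=\sum_{k\ge1}e_k\lambda^kx^{-k-1},\qquad|x|>x_-,$$

and let $\Delta(u)=\sum_ke_kp_k(\lambda u)$. Parseval's identity on $|x|=a$ gives $\sum_ke_k^2\rho^{-2k}\lesssim1/N$. Cauchy's estimate on a fixed circle of radius $a'\in(x_-,a)$ gives $|e_k|\rho^{-k}\le c^N(a'/a)^k$ for a constant $c$. For a large constant $c'$, the terms of $|\Delta|_1$ with $k>c'N$ therefore have bounded sum. By the Cauchy-Schwarz inequality, so do the other terms. Hence $|\Delta|_1\lesssim1$.

We have $\int_0^\infty e^{(\lambda-x)u}\Delta(u)\,du=\Phi(x)$ for $\operatorname{Re}x>a$. Since $\Delta(0)=0$, the corresponding transform of $\Delta'$ is $(x-\lambda)\Phi(x)$. Plancherel's identity on $\operatorname{Re}x=\ell$ yields

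$$\int_0^\infty(\Delta^2+\Delta'^2)e^{-2\beta u}\,du\lesssim N^{-1}\xi^{-2N}\lesssim\frac1{n\log n}. \tag{3.12}$$

Also $\int\Delta^2e^{\theta u}\,dG\le\int|(\Delta^2e^{\theta u})'|\,\bar G\,du$. Thus (A.2) and (3.12) give $\mathcal I(\Delta)\lesssim1/(n\log n)$. Inequality (3.12) further shows that $\sup_{[0,t]}|\Delta|\lesssim(n\log n)^{-1/2}$, whereas

$$\int_0^\infty\Delta(u)\,du=\Phi(\lambda)\asymp n^{-\alpha}(\log n)^{-1/2}.$$

As $\alpha<1/2$, Lemma 3.2 completes the proof. □

**Remark 3.1.** The PLE can miss the rate (3.1) by a power of $n$. Let $C$ be exponential with rate $b$. Let $T$ be exponential with rate $\lambda_0$, so that $F\in\mathcal F_\lambda$, and put $p=\lambda_0/(\lambda_0+b)$. A failure multiplies $S_n(u)Y(u+)$ by $(1-1/Y)^2$, and a censoring multiplies it by $1-1/Y$. Its expectation $v(u)$ therefore satisfies $v'=-(2\lambda_0+b)v+\lambda_0ES_n$. Since $ES_n\le S\,EW=S$, we get

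$$ES_n(u)\le v(u)\le S(u)\{p+ne^{-(\lambda_0+b)u}\}.$$

Integrate $S-ES_n\ge0$ over the range where $ne^{-(\lambda_0+b)u}\le(1-p)/2$. This gives $m(0)-Em_n(0)\gtrsim n^{-p}$.

For $b>\theta$ we have $p<\alpha$ whenever $M$ is large, since $\alpha$ does not depend on $M$ and $\lambda_0\to\theta$. The same lower bound then applies to $\tilde m_n(0)$ with $\lambda_n\ge\sqrt n$, because $|\tilde m_n(0)-m_n(0)|\le1/\lambda_n$. For example, $(\theta,\lambda,b)=(1,2,4)$ gives $\alpha=1/4$, while $p\to1/5$ as $M\to\infty$. As $b\to\infty$ the contrast grows: $p\sim\lambda_0/b$, but $\alpha\sim\log(1/\rho)/(2\log b)$.

## 4. Asymptotic properties of $m_n^*(\cdot)$

We now show that (2.4) is nearly minimax for all $\lambda$ and $G$ at once. The second part of the theorem describes its behaviour when the Markov model is false.

**Theorem 4.1.** *Let $G$ be arbitrary and $n\ge2$.*

*(i) For every $\lambda>\lambda_0$ and $t\ge0$,*

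$$\sup_{F\in\mathcal F_\lambda}E|m_n^*(t)-m(t)|\lesssim(\log n)^{3/2}\,R_n(t;\lambda,G).$$

*(ii) There is $c=c(\theta,M)$ such that, for every $F\in\mathcal F$, with probability at least $1-c/n$,*

$$|S_n^*(u)-S(u)|\le c\min\Big\{e^{-\theta u},\Big(\frac{e^{-\theta u}\log n}{n\bar G(u)}\Big)^{1/2}\Big\}\quad\text{for all } u\ge0. \tag{4.1}$$

By enlarging the constants we may suppose that $n\ge2\epsilon_n^2$. Put $u^*=\sup\{u:nS(u)\bar G(u)\ge2\epsilon_n^2\}$. Since $S$ is continuous and $\bar G$ is left-continuous,

$$S(u^*)P(C>u^*)\le2\epsilon_n^2/n\le S(u^*)\bar G(u^*). \tag{4.2}$$

Write $H^2(F_0,F_1)=\int(\sqrt{dP_0}-\sqrt{dP_1})^2$ for the squared Hellinger distance between the laws of $(Z,\delta)$. We need two further lemmas.

**Lemma 4.1.** *Let the true distribution be $F\in\mathcal F$. With probability at least $1-c/n$, where $c$ depends only on $M$, the following hold.*

*(a) Both $F$ and $F_n^*$ fit the data.*

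*(b) $Y(u)\ge nS(u)\bar G(u)/2\ge\epsilon_n^2$ for $u\le u^*$.*

*(c) $|\log\{S_n^*(u)/S(u)\}|\le35\,\epsilon_n/\sqrt{Y(u)}\le35$ for $u\le u^*$.*

**Lemma 4.2.** *If $F_0,F_1\in\mathcal F_\lambda$ and $H^2(F_0,F_1)\le B/n$ with $B\ge1$, then $|m_1(t)-m_0(t)|\lesssim\sqrt B\,R_n(t)$.*

*Proof of Lemma 4.1.* (a) The total mass of $\nu_F$ is at most $-\sum_i\log S(T_i)$, a sum of $n$ standard exponential variables. It exceeds $2n$ with probability at most $1/n$. The counting process $\mathcal N$ has continuous compensator $\nu_F$. On an enlarged probability space it is therefore a unit Poisson process run with the clock $\nu_F[0,u]$; see [3, Section II.5].

For a Poisson variable $X$, Chernoff's bound and the inequality $y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2$ give

$$P\big(|\sqrt X-\sqrt{EX}|>x\big)\le2e^{-x^2}.$$

Apply this with $x=2\sqrt{\log n}$ to all subintervals of $[0,2n]$ with integer endpoints. Any other subinterval lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2$. Thus, with probability $1-O(1/n)$, $F$ satisfies (2.3) with $\epsilon_n$ replaced by the smaller number $\sqrt2+2\sqrt{\log n}$. We may also assume that $Z_{n:n}<l=2\theta^{-1}\log n$, since this fails with probability at most $M/n$.

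It remains to show that a member of some $\mathcal F_{\lambda,n}$ fits. Put $T'=(1-\eta)\min(T,l)$, with $0<\eta<1$, and take $s_k=P(T'>k/\lambda)$ in (2.1). These coefficients vanish for $k>J_n(\lambda)$. The exponential moment of this distribution is $E(1-\theta/\lambda)^{-\lceil\lambda T'\rceil}$, which tends to $Ee^{\theta T'}<M$ as $\lambda\to\infty$. It therefore belongs to $\mathcal F_{\lambda,n}$ for large $\lambda$.

Let $\lambda\to\infty$ and then $\eta\to0$. By the law of large numbers for Poisson variables and monotonicity, the survival functions converge to $S$ uniformly on $[0,Z_{n:n}]$. Since $S(Z_{n:n})>0$ almost surely, the cumulative hazards converge uniformly there too. Hence the quantities $\nu(I)=\sum_i\int_{I\cap[0,Z_i]}h$ converge uniformly in $I$, and one of these distributions fits.

(b) For the uniform empirical distribution function $\Gamma_n$, Wellner [26, Lemma 1] gives

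$$P\{\Gamma_n(x)\le x/2\text{ for some }x\in[x_0,1]\}\le e^{-nx_0/8}.$$

Take $x_0=2\epsilon_n^2/n$ and use (4.2).

(c) Write $\nu=\nu_F$ and $\nu^*=\nu_{F_n^*}$. By (a), for every interval $I$,

$$\big|\sqrt{\nu^*(I)}-\sqrt{\nu(I)}\big|\le2\epsilon_n,\qquad|\nu^*(I)-\nu(I)|\le4\epsilon_n\big\{\sqrt{\mathcal N(I)}+\epsilon_n\big\}. \tag{4.3}$$

Fix $u\le u^*$ and put $y=Y(u)\ge\epsilon_n^2$. Partition $[0,u]$ into the intervals $I_j=\{v\le u:2^jy\le Y(v)<2^{j+1}y\}$, $j\ge0$. Since $\mathcal N(I_j)\le2^{j+1}y$, we have $|\nu^*(I)-\nu(I)|\le10\epsilon_n\sqrt{2^jy}$ for every interval $I\subset I_j$.

Let $h^*$ be the hazard rate of $F_n^*$. As $1/Y$ is positive and monotone on $I_j$, the second mean value theorem gives

$$\Big|\int_{I_j}(h^*-h)\Big|=\Big|\int_{I_j}\frac{d(\nu^*-\nu)}Y\Big|\le\frac{10\epsilon_n}{\sqrt{2^jy}}.$$

Summing over $j$ proves (c). □

*Proof of Lemma 4.2.* Let $F_w=(1-w)F_0+wF_1\in\mathcal F_\lambda$. Take $w=1/2$ and $w'=1/2+1/(2\sqrt B)$. Since the law of $(Z,\delta)$ is affine in $F$,

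$$\chi^2(P_{w'},P_w)\le4(w'-w)^2H^2(F_0,F_1)\le1/n.$$

Moreover,

$$m_{w'}(t)-m_w(t)=(w'-w)\,\frac{S_0(t)S_1(t)}{S_w(t)S_{w'}(t)}\,\{m_1(t)-m_0(t)\},$$

and the ratio of survival functions is at least $e^{-2\lambda t}$. Now apply (3.5). □

*Proof of Theorem 4.1.* We begin with (ii), working on the event of Lemma 4.1. Both survival functions are at most $Me^{-\theta u}$. For $u\le u^*$, parts (b) and (c) give

$$|S_n^*(u)-S(u)|\lesssim\epsilon_n\Big\{\frac{S(u)}{n\bar G(u)}\Big\}^{1/2},$$

which implies (4.1). For $u>u^*$, monotonicity, part (c) and (4.2) give

$$|S_n^*(u)-S(u)|\lesssim S(u^*)\le\frac{2\epsilon_n^2}{n\bar G(u)}.$$

The geometric mean of this bound and $Me^{-\theta u}$ again gives (4.1).

For (i), we first show that, with probability $1-O(1/n)$,

$$F_n^*\in\mathcal F_\lambda\quad\text{and}\quad H^2(F,F_n^*)\lesssim(\log n)^3/n. \tag{4.4}$$

Replacing $F$ by $F^\circ$ changes the law of the sample by at most $Mn^{-2}$ in total variation, and $H^2(F,F^\circ)\le2Mn^{-3}$. It therefore suffices to prove (4.4) for $F\in\mathcal F_{\lambda,n}$. On the event of Lemma 4.1 we then have $\lambda_n^*\le\lambda$, and so $F_n^*\in\mathcal F_\lambda$ by Proposition 2.1(i).

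Although $\lambda_n^*$ and $\lambda$ may differ, both $h^*$ and $h$ are ratios of polynomials of degree at most $J=J_n(\lambda)$, and are positive on $(0,\infty)$. Hence $z=(h^*-h)/(h^*+h)$ is a rational function of degree at most $2J$. Each of the sets $\{2^{-j-1}<\pm z\le2^{-j}\}$, $j\ge0$, is thus a union of $O(J)$ intervals. (A similar dyadic splitting underlies the reverse data processing inequality of [17].)

Let $I$ be one of these intervals and put $\bar\nu=\nu^*+\nu$. Then $|\nu^*(I)-\nu(I)|=\int_I|z|\,d\bar\nu\ge2^{-j-1}\bar\nu(I)$. If $\bar\nu(I)>0$, (4.3) gives

$$\int_Iz^2\,d\bar\nu\le4^{-j}\bar\nu(I)\le\frac{4\{\nu^*(I)-\nu(I)\}^2}{\bar\nu(I)}\le32\epsilon_n^2.$$

Sum over these intervals for $j\le\log_2n$. On the remaining set $|z|\le1/n$, and the total mass of $\bar\nu$ is $O(n)$ by (2.3). We conclude that

$$\int Y\big(\sqrt{h^*}-\sqrt h\big)^2du\le\int z^2\,d\bar\nu\lesssim J\epsilon_n^2\log n\lesssim(\log n)^3. \tag{4.5}$$

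For censoring at a fixed time $v$, the squared Hellinger distance is $2-2\int_0^v\sqrt{hh^*SS_n^*}\,du-2\sqrt{S(v)S_n^*(v)}$. Differentiating in $v$ and averaging over $G$ yields

$$H^2(F,F_n^*)=\int_0^\infty\sqrt{SS_n^*}\,\big(\sqrt{h^*}-\sqrt h\big)^2\,\bar G\,du.$$

On $[0,u^*]$, Lemma 4.1 gives $\sqrt{SS_n^*}\,\bar G\lesssim Y/n$, so this part is $O((\log n)^3/n)$ by (4.5). The rest is at most

$$P(C>u^*)\int_{u^*}^\infty\sqrt{SS_n^*}\,(h+h^*)\,du=2P(C>u^*)\sqrt{S(u^*)S_n^*(u^*)}\lesssim\epsilon_n^2/n.$$

This proves (4.4).

On the event (4.4), Lemma 4.2 bounds $|m_n^*(t)-m(t)|$ as required. In all cases, (2.4) and the monotonicity of $s_k^*$ give $m_n^*(t)\le\{J_n(\lambda_n^*)+1\}/\lambda_n^*\lesssim\log n$. The complementary event therefore contributes $O(n^{-1}\log n)$ to the risk. This is $O(R_n(t))$ by Lemma 3.2. □

**Corollary 4.1.** *If $P(C>0)>0$, then $m_n^*(t)$ is consistent at every $t$, uniformly on each $\mathcal F_\lambda$. Moreover, there is a fixed sequence $j_n\to\infty$ such that $m_n^*(t)$, computed with $\theta=1/j_n$ and $M=2$, is consistent at every $t$, for every phase-type lifetime distribution and every such $G$.*

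*Proof.* Choose $\tau>0$ with $\bar G(\tau)>0$. In the upper bound of Theorem 3.2, replace $S_n(x_i)$ by $Y(x_i)/\{n\bar G(x_i)\}$. This is allowed in the definition of $R_n$, and it is unbiased with variance at most $1/\{n\bar G(\tau)\}$. Hence $R_n(t)\lesssim\bar G(\tau)^{-1/2}\rho^{K_n}$, with a constant depending also on $\tau$. Since $(\log n)^{3/2}\rho^{K_n}\to0$, Theorem 4.1(i) proves the first assertion.

For $j\ge2$ take $\theta=1/j$, $M=2$ and $\lambda=j$. By the preceding bound, there is $n_j$ such that the risk is at most $1/j$ whenever $n\ge n_j$, $F\in\mathcal F_\lambda$, $t\le j$ and $\bar G(1/j)\ge1/j$. Take $n_j$ strictly increasing and let $j_n=j$ for $n_j\le n<n_{j+1}$. A phase-type distribution has bounded jump rates and a finite exponential moment, so it lies in the $j$th class for all large $j$. □

**Remark 4.1.** Suppose only that $F\in\mathcal F$ and $S(t)>0$. If $\bar G>0$ everywhere, (4.1) and dominated convergence show that $m_n^*(t)$ is still consistent. Under (A.2) with $b\ne\theta$, integrating (4.1) gives

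$$m_n^*(t)-m(t)=O_P\Big\{\Big(\frac{\log n}n\Big)^{\min\{1/2,\ \theta/(\theta+b)\}}\Big\}.$$

## 5. Concluding remarks

The Poisson weights used in [6] for smoothing also define a natural model, in which mean residual life can be estimated under every censoring distribution not concentrated at zero. Under heavy exponential censoring this model permits a polynomial improvement on the PLE.

Under limited follow-up the conclusion is more cautionary. No estimator attains any polynomial rate uniformly, and the two distributions used to prove this are absorption times of chains with only $K_n+3$ transient states. Uniform root-$n$ accuracy for an extrapolated Markov model therefore requires further restrictions, such as on the number of states. Theorem 3.2 also shows the value of longer follow-up: in the inequality defining $K_n$, doubling $\tau$ has the same effect as multiplying $n$ by $4^K$.

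We have not determined the smallest logarithmic factor possible in Theorem 4.1, or whether the rates can be kept when $\theta$ is unknown. The estimators of Section 3 are explicit, but we have not given an efficient algorithm for (2.4). Finally, all conclusions beyond the end of follow-up rely on the chain remaining time-homogeneous there, which the data cannot verify.
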